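# Exact identification of a linear system from its faulty behaviors: a sharp threshold for generic faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unknown linear system observed without noise in $K$ experiments, each affected by its own unknown additive faults. The faults may depend on the state and the input, so no single faulty experiment determines the system. We ask when several do, among models with no more states and faults than the true one. Under a rank condition on the excitation, we give a necessary and sufficient condition, and a subspace method that is exact whenever it holds. For every minimal system with $n$ states, $p$ outputs and controllability index $\kappa$, and for almost all fault matrices with $\nu_1,\dots,\nu_K<p$ columns, the condition holds if and only if
$$\nu_1+\dots+\nu_K\le (K-1)\Big(p+\frac{n}{\kappa+1}\Big).$$
Above this bound it fails for all left-invertible fault channels. By comparison, intersecting the faulty behaviors can isolate the system only up to $(K-1)p$ faults.

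## I. INTRODUCTION

A machine in service may never be observed in a healthy condition. Often, however, it is observed in several unhealthy ones, at different times or across a fleet of identical units. We model this by $K$ experiments
$$
\begin{aligned}
x_j(k+1)&=Ax_j(k)+Bu_j(k)+F_jv_j(k),\\
y_j(k)&=Cx_j(k)+Du_j(k)+G_jv_j(k),
\end{aligned}\qquad j=1,\dots,K,\tag{1}
$$
in which only $u_j$ and $y_j$ are measured and all matrices are unknown. The *plant* $(A,B,C,D)$ is common to the experiments, while the fault matrices $F_j,G_j$ and the fault signals $v_j$ vary. We ask whether the faulty behaviors determine the plant.

Identification from one faulty record was studied in [2] under strong input observability. Closest to this note is the work of Gleizer [1], who drops that hypothesis, estimates the plant consistently, and introduces output behavior equivalence to describe the fault matrices that the data cannot distinguish. The estimate requires faults that are uncorrelated with present and past inputs. As observed in [1], a fault with a linear feedback component is otherwise absorbed into the identified plant. We make no assumption on correlation. We therefore have to study behavior equivalence when the plant varies together with the fault matrices.

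Comparing experiments is an established idea elsewhere. In output-only modal analysis, a transmissibility does not show the poles [4], but transmissibilities under different loads reveal them [3]. Common dynamics of autonomous signals are estimated in [5]. Fazzi and Markovsky [6] compute intersections of behaviors with inputs, and list the estimation of their common dynamics as future work. For (1), the intersection can equal the plant only if the total number of faults is at most $(K-1)p$. We show that identification remains possible beyond this point, and we find exactly where it ends. The plant is extracted as the low-degree part of a minimal basis. This device comes from minimal design problems [7] and has an integer analogue in the orthogonal lattice method [8].

We make three contributions, all for noise-free data.

(i) Under a rank condition on the excitation, we characterize when the plant is the only explanation with no more states and faults than the true one, and we recover it exactly in that case. For open-loop faults and almost all sufficiently long inputs, the recovery needs no excitation by the faults.

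(ii) For every minimal plant, we find the exact number of generic faults that can be tolerated. We do the same for faults without feedthrough when $C$ has full row rank.

(iii) When experiments share generic faults, we give a necessary and a sufficient condition that differ only by the rounding of one constant.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Mathematical notation

We write $\sigma$ for the left shift and $[a;b]$ for vertical stacking. For a subspace $\mathcal V\subseteq\mathbb R(z)^d$, $\mathcal V[t]$ is the real vector space of its polynomial elements of degree at most $t$. "Almost all" refers to Lebesgue measure.

To a system of the form (1) with $n$ states, $m$ inputs and $p$ outputs we associate
$$W=\begin{bmatrix}C(zI-A)^{-1}&I\end{bmatrix},\quad \Phi=W\begin{bmatrix}B\\D\end{bmatrix},\quad E=\begin{bmatrix}F\\G\end{bmatrix},\quad H=\begin{bmatrix}A-zI&F\\C&G\end{bmatrix}.$$
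Its *nominal graph* and *faulty graph* are the subspaces
$$\mathcal P=\{(u,\Phi u)\},\qquad \mathcal G=\{(u,\Phi u+WEv)\}$$
of $\mathbb R(z)^{m+p}$, where $u,v$ range over rational vectors. We use three standard facts.

**(F1)** [7] If the columns of a minimal basis of $\mathcal V$ have degrees $\mu_1\le\mu_2\le\cdots$, called the minimal indices, then $\dim\mathcal V[t]=\sum_i\max(0,t+1-\mu_i)$.

**(F2)** [9, Ch. 6] The minimal indices of $\mathcal P$ are the controllability indices $\kappa_1\le\dots\le\kappa_m$ of a minimal realization of $\Phi$, and they sum to its order. In a minimal basis $[M_u;M_y]$, the coefficients of $z^{\kappa_i}$ in the respective columns of $M_u$ form an invertible matrix. For any polynomial matrix with these column degrees and this property, the controller form realizes $M_yM_u^{-1}$ with $\sum_i\kappa_i$ states and depends continuously on the coefficients.

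**(F3)** The left null vectors of $H$ are the rows $\eta W$ with $\eta WE=0$. By the Kronecker form [10, Ch. XII], they have a polynomial basis $\eta_1W,\dots,\eta_qW$, with $q=p-\operatorname{rank}WE$, whose degrees sum to at most $n$ and whose coefficient vectors, taken all together, are linearly independent.

### B. System model and problem statement

Experiment $j$ has $\nu_j$ faults and provides the record $w_j(k)=(u_j(k),y_j(k))$, $0\le k<T$.

**Assumption 1.** The plant is minimal, of order $n\ge1$. Each fault channel is left invertible, that is, $\operatorname{rank}WE_j=\nu_j$, and $\nu_j<p$.

The plant need not be stable. Its controllability index is $\kappa:=\kappa_m$, the least $k$ with $\operatorname{rank}[B\ \cdots\ A^{k-1}B]=n$.

**Definition 1 (Identifiability).** An *explanation* is a model (1), with at most $n$ states and at most $\nu_j$ faults in experiment $j$, that reproduces all the records for some initial states and fault signals. The plant is *identifiable* if every explanation has the nominal transfer matrix $\Phi$.

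**Problem statement.** Determine when the plant is identifiable, recover it in that case, and find how many faults this allows.

## III. IDENTIFICATION FROM SEVERAL FAULTY BEHAVIORS

### A. From records to graphs

Fix a window length $s>n$. Let $Z_j,U_j,V_j$ be the Hankel matrices of $w_j,u_j,v_j$ with $s$ block rows, and let $X_j=[x_j(0)\ \cdots\ x_j(T-s)]$. We identify a left null vector $[r_0\ \cdots\ r_{s-1}]$ of $Z_j$ with the polynomial row $r=\sum_i r_iz^i$ and call it a *relation* of the record. Let $\hat{\mathcal G}_j\subseteq\mathbb R(z)^{m+p}$ be the common kernel of these relations.

**Assumption 2.** Each matrix $[X_j;U_j;V_j]$ has full row rank.

**Remark 1 (Feedback faults).** This is the rank condition of [1] with the input included. It allows $v_j=Q_jx_j+R_ju_j+\tilde v_j$ for arbitrary gains $Q_j,R_j$, provided $(u_j,\tilde v_j)$ is persistently exciting of order $n+s$. Indeed, $[X_j;U_j;\tilde V_j]$ then has full row rank by [12], and it has the same row space as $[X_j;U_j;V_j]$.

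**Lemma 1.** Let a record be produced by any system of the form (1) with fewer than $s$ states and faulty graph $\mathcal G$. Then $\hat{\mathcal G}\subseteq\mathcal G$, with equality if $[X;U;V]$ has full row rank.

*Proof.* The system equations read
$$H(\sigma)[x;v]=[-Bu;\ y-Du].\tag{2}$$
Applying the rows $\eta_iW$ of (F3) shows that the polynomial rows $[-\eta_i\Phi\ \ \eta_i]$, which have degree less than $s$, are relations. Their common kernel is $\mathcal G$, which gives the inclusion.

Next, $Z=\Lambda[X;U;V]$, where $\Lambda$ maps an initial state and $s$ samples of $(u,v)$ to $s$ samples of $w$. Under the rank condition, every relation $r$ annihilates $\Lambda$, so $r(\sigma)w=0$ along every trajectory. Take the responses from rest to impulses in $(u,v)$ at time $s$. Their $z$-transforms span $\mathcal G$ and are annihilated by $r(z)$. Hence $\mathcal G\subseteq\hat{\mathcal G}$. ∎

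**Lemma 2.** Let $(A,B)$ be controllable.

(i) If the rows $\eta$ and $\eta\Phi$ are polynomial, then so is $\eta W$.

(ii) A signal $w$ is an input–output trajectory of the faulty system if and only if $r(\sigma)w=0$ for every polynomial row $r$ that annihilates $\mathcal G$.

*Proof.* Write $\eta=\sum_k\eta^{(k)}z^k$. The strictly proper part of $\eta C(zI-A)^{-1}$ is $c(zI-A)^{-1}$, where $c=\sum_k\eta^{(k)}CA^k$. If $\eta\Phi$ is polynomial, then $c(zI-A)^{-1}B=0$, and controllability gives $c=0$. This proves (i).

By the elimination theorem [11], (2) is solvable for $(x,v)$ exactly when its right side is annihilated by every polynomial left null vector $\eta W$ of $H$. This says that $r(\sigma)w=0$ for the corresponding rows $r=[-\eta\Phi\ \ \eta]$. By (i), these are all the polynomial rows that annihilate $\mathcal G$. ∎

Thus two systems with controllable plants and the same faulty graph are output behaviorally equivalent in the sense of [1], with $w$ regarded as the output.

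### B. Exact recovery of the plant

Let $\mathcal I=\bigcap_j\mathcal G_j$. This space contains $\mathcal P$ and may be larger. The relevant condition compares the two only in low degree:
$$\mathcal I[\kappa]=\mathcal P[\kappa].\tag{C}$$
It says that an input–output pulse of duration $\kappa+1$ that is possible in every experiment is also possible without faults. Condition (C) depends only on the matrices in (1).

**Procedure.**

1. Compute a basis of the left kernel of each $Z_j$, and stack these relations in a polynomial matrix $R(z)$.
2. Compute a minimal basis of $\hat{\mathcal I}:=\ker R=\bigcap_j\hat{\mathcal G}_j$.
3. Keep its $m$ columns of lowest degree, $[M_u;M_y]$, and return $M_yM_u^{-1}$.

Step 2 requires only kernels of constant block Toeplitz matrices. Apart from the bound $s>n$, the procedure uses no knowledge of $n$, $\kappa$ or $\nu_j$.

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent:

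(i) the plant is identifiable;

(ii) condition (C) holds;

(iii) the minimal indices of $\mathcal I$ satisfy $\mu_1+\dots+\mu_m=n$ and $\mu_m<\mu_{m+1}$, where $\mu_{m+1}=\infty$ if $\dim\mathcal I=m$.

In this case the procedure returns $\Phi$. If (C) fails, then the true model lies in a continuous family of models of the same dimensions, with pairwise distinct nominal transfer matrices, that have identical input–output behaviors in each experiment.

*Proof.* By Lemma 1, $\hat{\mathcal G}_j=\mathcal G_j$ and $\hat{\mathcal I}=\mathcal I$.

*(ii)⇒(iii).* We have $\mathcal I[t]=\mathcal P[t]$ for all $t\le\kappa$. By (F1) and (F2), the minimal indices of $\mathcal I$ not exceeding $\kappa$ are exactly $\kappa_1,\dots,\kappa_m$. The corresponding $m$ basis vectors lie in $\mathcal P$ and hence span it. This also shows that the procedure returns $\Phi$.

*(iii)⇒(ii).* For $t=\mu_m$, (F1) gives $\dim\mathcal I[t]=m(t+1)-n\le\dim\mathcal P[t]$. Hence $\mathcal I[t]=\mathcal P[t]$, and the two spaces have the same minimal indices up to $t$. Therefore $t=\kappa$.

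*(ii)⇒(i).* Let an explanation have graphs $\mathcal P'$ and $\mathcal G_j'$. Lemma 1 gives $\mathcal G_j=\hat{\mathcal G}_j\subseteq\mathcal G_j'$. Since $\dim\mathcal G_j'\le m+\nu_j=\dim\mathcal G_j$, equality holds. Thus $\mathcal P'\subseteq\mathcal I$, and (C) gives $\mathcal P'[\kappa]\subseteq\mathcal P[\kappa]$. The minimal indices of $\mathcal P'$ sum to at most $n$, so
$$\dim\mathcal P'[\kappa]\ge m(\kappa+1)-n=\dim\mathcal P[\kappa].$$
Hence $\mathcal P'[\kappa]=\mathcal P[\kappa]$. This space spans $\mathcal P$ over $\mathbb R(z)$, and so $\mathcal P'=\mathcal P$.

*Failure of (C).* We construct the family, which also proves (i)⇒(ii). Take $g\in\mathcal I[\kappa]\setminus\mathcal P$, and add $\epsilon g$ to a column of degree $\kappa$ in a minimal basis of $\mathcal P$. The resulting spaces $\mathcal P_\epsilon\subseteq\mathcal I$ are pairwise distinct, because $g\notin\mathcal P$. By (F2), for small $|\epsilon|$ they are the graphs of transfer matrices $\Phi_\epsilon$ with realizations of order $n$ that are continuous in $\epsilon$. After a fixed change of coordinates, the realization at $\epsilon=0$ is the true plant. The nearby realizations are therefore minimal.

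It remains to supply fault matrices. Fix $j$, and take the rows $\eta_i$ of (F3) for the true system in experiment $j$. Since $\mathcal P_\epsilon\subseteq\mathcal G_j$, we have $\eta_i\Phi_\epsilon=\eta_i\Phi$, which is polynomial. By Lemma 2(i), $\eta_iW_\epsilon$ is polynomial. It has degree $\deg\eta_i$, and its coefficients are continuous in $\epsilon$.

Stack the coefficient vectors of all the rows $\eta_iW_\epsilon$ in a constant matrix $\Theta_\epsilon$. By (F3), $\Theta_0$ has full row rank and $\Theta_0E_j=0$. Hence
$$E_{j,\epsilon}=\big(I-\Theta_\epsilon^\top(\Theta_\epsilon\Theta_\epsilon^\top)^{-1}\Theta_\epsilon\big)E_j$$
is continuous near $\epsilon=0$, where it equals $E_j$. For small $|\epsilon|$, the matrix $W_\epsilon E_{j,\epsilon}$ has rank $\nu_j$ and is annihilated by every $\eta_i$. The new faulty graph is thus contained in $\mathcal G_j$ and has the same dimension, so it equals $\mathcal G_j$. By Lemma 2(ii), the behavior is unchanged. ∎

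Steps, ramps and sinusoids can violate Assumption 2. When such faults do not react to the input, the procedure is still exact.

**Proposition 1.** Let Assumption 1 and (C) hold, and let $T\ge(m+p+3)s$. Fix any initial states and any fault signals. Then the procedure returns $\Phi$ for almost all inputs.

*Proof.* It suffices to show that $\mathcal P\subseteq\hat{\mathcal G}_j$ for each $j$. Lemma 1 then gives $\mathcal P\subseteq\hat{\mathcal I}\subseteq\mathcal I$, so $\hat{\mathcal I}[\kappa]=\mathcal P[\kappa]$, and the argument for (ii)⇒(iii) applies to $\hat{\mathcal I}$.

Drop the index $j$ and write $Z=\Lambda^0[X^0;U]+Z^1$. Here $X^0$ contains the fault-free state response from rest, and $\Lambda^0$ is the fault-free version of $\Lambda$. The matrix $Z^1$ does not depend on $u$, and its row space $\mathcal Z$ has dimension at most $ps$. If a relation $r$ does not annihilate $\mathcal P$, then, as in Lemma 1, the row $a=[r_0\ \cdots\ r_{s-1}]\Lambda^0$ is nonzero. It satisfies
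$$a[X^0;U]\in\mathcal Z.\tag{3}$$

Fix $a=[a_x\ a_0\ \cdots\ a_{s-1}]\ne0$, and set $a_{-i}=a_xA^{i-1}B$ for $i\ge1$. Entry $k$ of $a[X^0;U]$ is $\sum_{i=-k}^{s-1}a_iu(k+i)$. By controllability, the largest $i$ with $a_i\neq0$ exists and is at least $-n$. The entries $k=n,\dots,T-s$ are therefore linearly independent forms in $u$. Hence (3) confines $u$ to a subspace of codimension at least
$$T-s-n+1-ps>n+ms.$$
Since $a$ has $n+ms$ entries, the union of these subspaces over all $a\ne0$ is a semialgebraic set of positive codimension. It has measure zero. ∎

Once the plant is known, each experiment reduces to the fault identification problem treated in [1].

## IV. THE NUMBER OF TOLERABLE FAULTS

### A. A sharp threshold

The spaces $\mathcal G_j/\mathcal P$ have dimensions $\nu_j$ in a space of dimension $p$. Thus $\mathcal I=\mathcal P$ requires $\sum_j\nu_j\le(K-1)p$. Our main result is that, for identifiability, $p$ is replaced by a constant that also counts the states.

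**Theorem 2.** Fix any minimal plant of order $n\ge 1$ and any $\nu_1,\dots,\nu_K<p$. Let
$$p^*=p+\frac{n}{\kappa+1}.$$

(i) If $\sum_j\nu_j>(K-1)p^*$, then (C) fails for all fault matrices satisfying Assumption 1.

(ii) If $\sum_j\nu_j\le(K-1)p^*$, then Assumption 1 and (C) hold for almost all $(F_j,G_j)_{j=1}^K$.

(iii) Suppose that $\operatorname{rank}C=p$ and all $G_j=0$. Then (i) and (ii) hold with $p^*$ replaced by $p+(n-p)/(\kappa+2)$, and with "almost all" referring to $(F_j)_{j=1}^K$.

*Proof.* (i) Let $\mathcal Q$ be the space of polynomial pairs $(u,y)$ of degree at most $\kappa$, modulo $\mathcal P[\kappa]$. Its dimension is $p(\kappa+1)+n$. Put $L=\kappa+1$, and consider polynomial vectors $u,v$ with $\deg u\le\kappa$ and $\deg v<L$. The vector
$$x=(zI-A)^{-1}(Bu+F_jv)$$
is polynomial exactly when the coefficients of $u$ and $v$ satisfy the $n$ equations $\sum_kA^k(Bu_k+F_jv_k)=0$. In that case $(u,Cx+Du+G_jv)\in\mathcal G_j[\kappa]$. By left invertibility, this pair determines $(u,v)$. Therefore
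$$\dim\mathcal G_j[\kappa]\ge m(\kappa+1)+\nu_jL-n,$$
and the subspace $\mathcal G_j[\kappa]/\mathcal P[\kappa]$ of $\mathcal Q$ has dimension at least $\nu_jL$. If $L\sum_j\nu_j>(K-1)\dim\mathcal Q$, these subspaces have a nonzero common element, and (C) fails.

(ii) Let $(u,y)\in\mathcal I[\kappa]$. Then $y-\Phi u$ lies in the range of every $WE_j$ over $\mathbb R(z)$. It equals $Wb$, where $b=[-Bu;\ y-Du]$ has degree at most $\kappa$. Lemma 3(a) in the Appendix, with $L=\kappa+1$, shows that for almost all fault matrices the channels are left invertible and every such $Wb$ vanishes. Hence $(u,y)\in\mathcal P$.

(iii) When $G_j=0$, the count in (i) remains valid with $L=\kappa+2$, since $x$ and $Cx+Du$ still have degree at most $\kappa$. Now $\dim\mathcal Q/L=p+(n-p)/(\kappa+2)$, which proves the negative statement.

For the positive statement, choose coordinates with $C=[I\ \ 0]$ and partition $A$ accordingly. The pair $(A_{22},A_{12})$ is observable and has order $n-p$. Up to the order of the blocks, its matrix $W$ is
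$$\tilde W=\begin{bmatrix}I&A_{12}(zI-A_{22})^{-1}\end{bmatrix}.$$
The Schur complement $\Delta=\tilde W(zI-A)C^\top$ is invertible and satisfies $\Delta C(zI-A)^{-1}=\tilde W$. Consequently $\Delta WE_j=\tilde WF_j$, and
$$\Delta(y-\Phi u)=\tilde Wb,\qquad b=(zI-A)C^\top(y-Du)-Bu.$$
For $(u,y)\in\mathcal I[\kappa]$ we have $\deg b<\kappa+2$. Lemma 3(a), applied to $(A_{22},A_{12})$ with $L=\kappa+2$, finishes the proof as in (ii). ∎

**Remark 2 (One experiment).** For $K=1$ no fault is tolerated, which is the known feedback ambiguity. This agrees with the consistency result of [1], because Definition 1 admits explanations whose faults are correlated with the input.

**Remark 3 (One equation per experiment).** If all $\nu_j=p-1$, each faulty behavior is described by a single scalar difference equation. Isolating the plant by intersection then requires $K\ge p$. For generic fault matrices, the exact requirement for (C) is
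$$K\ge1+\frac{p-1}{1+n/(\kappa+1)}.$$
If $m=p$ and the controllability indices are equal, then $n/(\kappa+1)\ge p/2$. Three experiments therefore suffice for such a plant, whatever its size.

### B. Faults shared between experiments

The same fault may occur in several units of a fleet. Let $e_1,e_2,\ldots\in\mathbb R^{n+p}$ be a finite pool of fault directions, and let $E_j$ have the columns $e_a$, $a\in J_j$, where $|J_j|=\nu_j<p$. For a real number $\theta$, consider the inequalities
$$\sum_{i=1}^{\ell}\Big|\bigcap_{j\in S_i}J_j\Big|\le(\ell-1)\theta\quad\text{for every partition }S_1,\dots,S_\ell\text{ of }\{1,\dots,K\}.\tag{4}$$
The case $\ell=1$ says that no fault is present in every experiment.

**Theorem 3.** Fix any minimal plant of order $n\ge1$, and let $p^*=p+n/(\kappa+1)$.

(i) If Assumption 1 and (C) hold for some choice of directions, then (4) holds with $\theta=p^*$.

(ii) If (4) holds with $\theta=\lfloor p^*\rfloor$, then Assumption 1 and (C) hold for almost all directions.

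In particular, (4) is the exact generic criterion when $\kappa+1$ divides $n$.

*Proof.* Given a partition, replace each block by one experiment containing only the faults common to that block. The channels remain left invertible and $\mathcal I$ can only shrink, so (C) is preserved. Theorem 2(i), applied to these $\ell$ experiments, gives (i). Statement (ii) follows as Theorem 2(ii) did, using Lemma 3(b). ∎

## V. NUMERICAL EXAMPLE

The following example lies on the threshold and can be checked by hand. Take
$$A=0_{2\times2},\quad B=I_2,\quad C=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\quad D=\begin{bmatrix}0&0\\0&0\\1&0\end{bmatrix}.$$
Here $p=3$, $n=2$ and $\kappa=1$, so $p^*=4$. Consider two experiments with two faults each:
$$F_1=I_2,\quad G_1=\begin{bmatrix}0&-1\\0&0\\1&0\end{bmatrix},\qquad F_2=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad G_2=\begin{bmatrix}0&0\\-1&0\\0&1\end{bmatrix}.$$
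Under Assumption 2 with $s=3$, each record has one relation up to scaling. The stacked relations and a minimal basis of their kernel are
$$R=\begin{bmatrix}0&-z&z&z^2&-1\\-z&-1&z^2&z&0\end{bmatrix},\qquad M=\begin{bmatrix}z&0&1\\0&z&0\\1&0&0\\0&1&1\\z&0&z^2\end{bmatrix}.$$
The intersection has dimension three, so it retains one free signal besides the two inputs. Nevertheless, its minimal indices $(1,1,2)$ satisfy Theorem 1(iii), and the first two columns give
$$M_yM_u^{-1}=\begin{bmatrix}z^{-1}&0\\0&z^{-1}\\1&0\end{bmatrix}=\Phi.$$
The result is the same for any feedback gains in Remark 1.

The gain over intersection is greater for larger plants. If $m=p=10$, $n=40$ and $\kappa=4$, then $p^*=18$. Two experiments with nine generic faults each satisfy (C), whereas intersection requires at least ten such experiments.

## VI. CONCLUSION

We have characterized when several faulty behaviors determine a linear plant, and found the sharp number of generic faults for every minimal plant. The plant enters the bound only through $p+n/(\kappa+1)$. Two questions remain open. For shared faults, we have not proved that the rounding in Theorem 3(ii) can be removed, although Theorem 2 removes it for disjoint fault sets. The effect of noise, particularly near the threshold, also remains to be analyzed.

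## APPENDIX

**Lemma 3.** Let $(A,C)$ be observable, with $n\ge0$ states and $p$ outputs, and let $L\ge1$ be an integer. Let $E_j$ have the columns $e_a$, $a\in J_j$, where $|J_j|=\nu_j<p$. Suppose that either

(a) the sets $J_j$ are pairwise disjoint and $\sum_j\nu_j\le(K-1)(p+n/L)$, or

(b) (4) holds with $\theta=p+\lfloor n/L\rfloor$.

Then, for almost all $(e_a)$, each $WE_j$ has full column rank, and every polynomial vector $b$ of degree less than $L$ with $Wb\in\bigcap_j\operatorname{im}_{\mathbb R(z)}WE_j$ satisfies $Wb=0$.

*Proof.* Put $O(z)=[A-zI;\ C]$. Over $\mathbb R(z)$ we have $\ker W=\operatorname{im}O$. By observability, $O$ has full column rank at every $\lambda\in\mathbb C$, and hence a polynomial left inverse.

*Step 1: reduction to polynomial faults.* For fixed $\lambda$, loss of column rank of $H_j(\lambda)=[O(\lambda)\ \ E_j]$ has codimension $p-\nu_j+1\ge2$ among complex matrices $E_j$. The union over $\lambda$ therefore lies in a proper algebraic set. So, for almost all real $(e_a)$, each $H_j$ has a polynomial left inverse and each $G_j$ has full column rank. The latter gives $WE_j$ a proper left inverse.

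Now let $Wb=WE_jv_j$ with $v_j$ rational. Then $b=H_j[x;v_j]$ for some rational $x$, so $v_j$ is polynomial. Since $W$ and the left inverse of $WE_j$ are proper, $\deg v_j<L$. It therefore suffices to prove, for almost all $(e_a)$, that polynomial vectors $v_j$ of degree less than $L$ satisfy
$$WE_1v_1=\dots=WE_Kv_K\ \Longrightarrow\ v_j=0\text{ for all }j.\tag{5}$$

*Step 2: reduction to one dynamic output.* By the properties of $O$, (5) is equivalent to injectivity of the linear map
$$(v_1,\dots,v_K,x_2,\dots,x_K)\mapsto(Ox_j+E_jv_j-E_1v_1)_{j=2}^K$$
on polynomial vectors of degree less than $L$. The matrix of this map is affine in $(A,C,(e_a))$. Thus injectivity persists under small perturbations. Moreover, for fixed $(A,C)$, it holds for almost all $(e_a)$ once it holds for one choice. Call $(A,C)$ *good* in that case.

Multiplying $O$ and all $e_a$ by a constant invertible matrix preserves injectivity. Hence $(A,C)$ is good if and only if $(A+QC,SC)$ is, for any $Q$ and any invertible $S$.

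If $n\ge1$, permute the outputs so that the first row $c$ of $C$ is nonzero. By the dual of Heymann's lemma [13], some $Q$ makes $(A+QC,c)$ observable. The pairs
$$\big(A+QC,\ \operatorname{diag}(1,\epsilon I_{p-1})\,C\big)$$
are then observable for every $\epsilon$. If the pair at $\epsilon=0$ is good, so is a pair with small $\epsilon\ne0$, and hence so is $(A,C)$.

We may therefore assume that all rows of $C$ except the first vanish, which holds trivially if $n=0$. Then
$$WE_j=\begin{bmatrix}\beta_j(z)/\det(zI-A)\\ \Gamma_j\end{bmatrix}.$$
By observability, each fault direction can be given any numerator of degree at most $n$ in the first row, and any constant vector in the other $p-1$ rows. It remains to make one choice that satisfies (5).

*Step 3: case (a).* Choose the $\Gamma_j$ with full column rank and with ranges in general position in $\mathbb R^{p-1}$. These ranges intersect in dimension
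$$d=\max\Big(0,\ \sum_j\nu_j-(K-1)(p-1)\Big).$$
If $d=0$, then (5) follows. Otherwise, write a basis matrix of the intersection as $\Gamma_jP_j$ for each $j$. Every $P_j$ has a left inverse $P_j^+$. The last $p-1$ rows of the equations in (5) give $v_j=P_jh$ for a common $h\in\mathbb R[z]^d$ of degree less than $L$.

Let $N(z)$ be a $(K-1)\times d$ matrix of degree at most $n$, with rows $N_2,\dots,N_K$. Set $\beta_1=0$ and $\beta_j=N_jP_j^+$ for $j\ge2$. The first row of the equations becomes $Nh=0$.

If $d\le K-1$, take $N$ constant with full column rank, so that $h=0$. If $d>K-1$, hypothesis (a) reads
$$(d-K+1)L\le(K-1)n.$$
Choose $d-K+1$ integers, each at least $L$, with sum $(K-1)n$. By [14] (see also [15, Thm. 2.6]), any two lists of nonnegative integers with equal sums occur as the row degrees and the right minimal indices of a polynomial matrix of full row rank. Take $N$ with all $K-1$ row degrees equal to $n$, and with the chosen integers as right minimal indices. By (F1), it has no nonzero null vector of degree less than $L$. Hence $h=0$.

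*Step 4: case (b).* Let $t=\lfloor n/L\rfloor$. Give fault $a$ the numerator $\sum_{i=0}^t\alpha_{ai}z^{iL}$ and the constant part $\gamma_a\in\mathbb R^{p-1}$. Put
$$\omega_a=(\alpha_{a0},\dots,\alpha_{at},\gamma_a)\in\mathbb R^{\theta},$$
and let $\Omega_j$ have the columns $\omega_a$, $a\in J_j$. Since $\deg v_j<L$, different values of $i$ contribute disjoint sets of powers of $z$. The equations in (5) thus become
$$\Omega_1v_1=\dots=\Omega_Kv_K.$$
For generic $\omega_a$, each $\Omega_j$ has full column rank. By [16, Thm. 1.15], which applies because $|J_j|\le\theta$, the ranges intersect in dimension
$$\max_{S_1,\dots,S_\ell}\Big(\sum_{i=1}^\ell\Big|\bigcap_{j\in S_i}J_j\Big|-(\ell-1)\theta\Big),$$
where the maximum is over partitions of $\{1,\dots,K\}$. This is zero by (4), so all $v_j$ vanish. ∎

## REFERENCES

[1] G. A. Gleizer, "Output behavior equivalence and simultaneous subspace identification of systems and faults," arXiv:2505.13294, 2025.

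[2] H. J. Palanthandalam-Madapusi and D. S. Bernstein, "A subspace algorithm for simultaneous identification and input reconstruction," *Int. J. Adapt. Control Signal Process.*, vol. 23, 2009.

[3] C. Devriendt and P. Guillaume, "The use of transmissibility measurements in output-only modal analysis," *Mech. Syst. Signal Process.*, vol. 21, 2007.

[4] K. F. Aljanaideh and D. S. Bernstein, "Output-only identification of input–output models," *Automatica*, vol. 113, 108686, 2020.

[5] I. Markovsky, T. Liu, and A. Takeda, "Data-driven structured noise filtering via common dynamics estimation," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[6] A. Fazzi and I. Markovsky, "Addition and intersection of linear time-invariant behaviors," arXiv:2107.01588, 2021.

[7] G. D. Forney, Jr., "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

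[8] P. Q. Nguyen and J. Stern, "The hardness of the hidden subset sum problem and its cryptographic implications," in *Proc. CRYPTO*, 1999.

[9] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[10] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

[11] J. C. Willems, "Paradigms and puzzles in the theory of dynamical systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[12] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[13] M. Heymann, "Comments on 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[14] F. De Terán, F. M. Dopico, D. S. Mackey, and P. Van Dooren, "Polynomial zigzag matrices, dual minimal bases, and the realization of completely singular polynomials," *Linear Algebra Appl.*, vol. 488, 2016.

[15] P. Van Dooren and F. M. Dopico, "Robustness and perturbations of minimal bases," arXiv:1612.03793, 2016.

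[16] J. Brakensiek, S. Gopi, and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," arXiv:2206.05256, 2022.
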